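\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\wt}{wt}

\begin{document}
\title{\LARGE\textbf{No linear fundamental lemma of polynomial size survives random loss of input-output samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Direct data-driven control represents a linear time-invariant system by the image of a matrix whose entries are linear in the measured data. We prove that such representations cannot have polynomial size when samples are lost at random. Consider noise-free data from a generic system of order $n$ with fixed numbers $m,p\geq1$ of inputs and outputs. Let each input-output sample be lost independently with a fixed positive probability. With high probability, every affine data matrix whose image depends on the system, but not on the experiment, needs either $\exp(n^{1/3-o(1)})$ rows or that many samples. The matrix may be tailored to the pattern of losses and may have any number of columns. With polynomially many rows it needs $\exp(n^{1-o(1)})$ samples, so that the Hankel matrix is optimal up to logarithmic factors in the exponent. The obstruction is not a lack of information. For loss probabilities below $1/(m+1)$, a record of length $O(n)$ determines the system, and we construct a linear data matrix with $\exp(O(n\ln n))$ rows that identifies it.
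\end{abstract}

\section{Introduction}\label{sec_intro}
The fundamental lemma \cite{Willems05} states that the finite-length behavior of a controllable linear time-invariant (LTI) system is the image of a Hankel matrix built from one persistently exciting trajectory. It replaces the nonlinear problem of fitting a model by linear algebra on a small matrix, and much of direct data-driven control rests on it \cite{Markovsky21}. Its variants use other arrangements of the data, such as mosaic Hankel matrices \cite{vanWaarde20,Markovsky23} and Page matrices \cite{Coulson22}. In each of them, the matrix is linear in the data and its image is a property of the system alone.

Measurements are often lost, for instance when they are sent over a network. Markovsky \cite{Markovsky13} proposed to work with the fully measured submatrices of the Hankel matrix. Alsalti, Markovsky, Lopez and M\"uller \cite{Alsalti23} extended this method to multivariable systems, used it to recover every finite-length behavior, and proved that it succeeds for a class of periodically missing outputs. Shorter periods are treated by lifting in \cite{Markovsky24}. For random losses, the evidence in \cite{Alsalti23} is numerical and concerns systems of order two, and other patterns of missing data are left as an open problem.

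Complete submatrices become rare as the order grows. They are, however, only one of many possible constructions. One can filter the samples, stack several matrices, or introduce rows for products of the unknown coefficients, and doing so does enlarge the set of usable patterns (see Example~\ref{ex_lifted}). This raises the question of whether some data matrix of moderate size tolerates a constant rate of random losses. We show that none does.

Other approaches to missing data use local optimization \cite{Usevich13}, nuclear norm minimization \cite{Liu13}, or bias-corrected statistical estimators \cite{Ruwan26}. They do not produce an exact representation by a linear data matrix, and our lower bound does not apply to them. The known exponential lower bounds for identification in \cite{Tsiamis21} are caused by noise and weak excitation, whereas our data are exact. The closest results in spirit are the barriers for rank methods of Efremenko, Garg, Oliveira and Wigderson \cite{Efremenko17}, from which we take the idea of factoring a linear matrix over a field of rational functions. Those barriers concern tensor rank and Waring rank and hold for matrices of every size. Here, large matrices do exist, so the proof has to make use of the size. We are not aware of an earlier lower bound that holds for all linear data matrices.

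This paper makes three contributions, all for noise-free data and for systems with $m,p\geq1$ inputs and outputs and known order $n$.
\begin{itemize}
\item[1.] We consider all affine data matrices whose image depends on the system but not on the experiment. If entire samples are lost independently with probability $\varepsilon>0$, then, with high probability, the number of rows $a$ and the record length $T$ of every such matrix satisfy
\[
\ln^2(an)\,\ln(nT)\;\geq\; c\,\varepsilon^2 n/\ln^6 n ,
\]
where $c>0$ depends only on $m+p$.
\item[2.] We derive this from a deterministic result, which applies whenever distinct windows of the pattern are weakly correlated. It explains why periodic losses are easier to handle than random ones.
\item[3.] We show that every pattern that generically determines the system over $\CC$ admits an identifying linear data matrix with at most $(5(m+p)T^2)^{n(m+p)+mp}$ rows. For fixed $m,p$ and loss probabilities below $1/(m+1)$, this applies with $T=O(n)$.
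\end{itemize}

Section~\ref{sec_prelim} fixes the notation. Section~\ref{sec_problem} defines the class of representations and states the main result. Section~\ref{sec_kernel} determines the structure that every representation must have, and Section~\ref{sec_random} shows that random patterns are incompatible with this structure unless the representation is large. Section~\ref{sec_exist} contains the upper bounds, and Section~\ref{sec_conclusion} concludes the paper.

\section{Preliminaries}\label{sec_prelim}
We write $\ZZ_{[i,j]}$ for the integers from $i$ to $j$, $\col(\cdot)$ for vertical stacking, $M^*$ for the conjugate transpose, $\|M\|$ for the spectral norm, and $\preceq$ for the semidefinite order. The field of complex rational functions is $\FF=\CC(z)$. Dimensions are taken over $\CC$ unless they carry the subscript $\FF$. The notation $x\lesssim y$ means that $x\leq cy$ for a constant $c$ that depends only on the number $q$ of variables of the system.

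A property is \emph{generic} if it holds on a nonempty Zariski-open set. It then holds at almost all real points. We often use that a matrix with polynomial entries has its largest rank at generic points. In particular, suppose that a homogeneous linear system depends polynomially on parameters and generically has a nonzero solution. Then it has a nonzero solution for all parameter values, and by Cramer's rule it has a solution that is a nonzero polynomial in the parameters.

We consider systems
\begin{equation}\label{eq_sys}
x(t+1)=Ax(t)+Bu(t),\quad y(t)=Cx(t)+Du(t)
\end{equation}
with $n\geq2$ states, $m\geq1$ inputs and $p\geq1$ outputs. Let $q=m+p$, $w=\col(u,y)$, $\theta=(A,B,C,D)$ and $G_\theta(z)=C(zI-A)^{-1}B+D$. The trajectories $w$ on $\ZZ_{[0,T-1]}$ form the finite-length behavior $\mathscr{B}_\theta|_T$. Systems and data are real, but we allow complex values in algebraic arguments. If $z$ is not an eigenvalue of $A$ and $\nu\in\CC^m$, then
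\begin{equation}\label{eq_exp}
w(t)=\xi z^t,\qquad \xi=\col(\nu,G_\theta(z)\nu),
\end{equation}
is a trajectory. In this case we say that the point $(z,\xi)$ \emph{lies on} $\theta$.

Let $\mathscr{H}_L(w)$ be the Hankel matrix of depth $L$. The fundamental lemma \cite{Willems05} states that $\im\mathscr{H}_L(w)=\mathscr{B}_\theta|_L$ if $(A,B)$ is controllable and $\mathscr{H}_{L+n}(u)$ has full row rank.

We also use the following bound \cite[Thm.~4.1.1]{Tropp15}. If $\Psi_h\in\CC^{d_1\times d_2}$ are fixed and $g_h$ are independent real standard Gaussian variables, then
\begin{equation}\label{eq_gauss}
\EE\Big\|\sum_h g_h\Psi_h\Big\|\leq\sqrt{2v\ln(d_1+d_2)},
\end{equation}
where $v=\max\{\|\sum_h\Psi_h\Psi_h^*\|,\|\sum_h\Psi_h^*\Psi_h\|\}$.

\section{Representations from missing data}\label{sec_problem}
\subsection{Problem formulation}
A \emph{pattern} is the set $\Omega\subseteq\ZZ_{[1,q]}\times\ZZ_{[0,T-1]}$ of pairs $(l,t)$ for which $w_l(t)$ is received. We denote by $\mathcal{T}$ the set of times at which at least one entry is received. A \emph{data matrix} on $\Omega$ is an affine map
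\begin{equation}\label{eq_H}
H(w)=H_0+\sum_{(l,t)\in\Omega}w_l(t)H_{l,t},\qquad H_0,H_{l,t}\in\CC^{a\times b}.
\end{equation}
Its coefficients may depend in any way on $\Omega$, $m$, $p$ and $n$. Let $\mathcal{S}(\theta)$ be the span of the columns of all matrices $H(w)$ with $w\in\mathscr{B}_\theta|_T$.

\begin{definition}\label{def_rep}
A data matrix is a \emph{representation} if, for each $\theta$ in some set of positive measure, there is a single trajectory $w\in\mathscr{B}_\theta|_T$ with $\im H(w)=\mathcal{S}(\theta)$. It is \emph{informative} if no fixed subspace equals $\mathcal{S}(\theta)$ for almost all $\theta$. It is \emph{identifying} if $\mathcal{S}(\theta)$ determines $G_\theta$ on a set of systems of full measure.
\end{definition}

This is the property that the fundamental lemma provides. Indeed, if $\im H(w)$ is the same subspace for almost all trajectories of $\theta$, then this subspace is $\mathcal{S}(\theta)$ by continuity. Conversely, a representation satisfies $\im H(w)=\mathcal{S}(\theta)$ for almost all $(\theta,x(0),u)$, because this is a condition of maximal rank. Informativity asks for very little: the image only has to reveal something about the system.

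\begin{example}\label{ex_hankel}
The Hankel, mosaic Hankel and Page matrices are identifying representations when they are deep enough and have enough complete columns. Algorithm~1 of \cite{Alsalti23} selects complete submatrices of $\mathscr{H}_d(w)$ that have rank $md+n$ and a nonzero left kernel. The image of such a submatrix is a coordinate projection of $\mathscr{B}_\theta|_d$. It varies with $\theta$, since no nonzero difference equation holds for almost all systems. Hence every submatrix that the algorithm accepts on a set of systems and experiments of positive measure is an informative representation.
\end{example}

The next example, of order one for brevity, shows that Definition~\ref{def_rep} allows more than Hankel submatrices.

\begin{example}\label{ex_lifted}
Consider the system
\[
\alpha_0u(t)+\alpha_1u(t+1)+\beta_0y(t)+\beta_1y(t+1)=0.
\]
The record consists of six blocks of three samples, separated by gaps of three lost samples. The middle output is missing in three blocks, and the middle input is missing in the other three. An accepted submatrix of depth $d$ needs more than $d+1$ rows and at least $d+1$ columns. Only the blocks themselves provide enough rows, and neither shape occurs four times. Thus no such submatrix exists.

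Number the times in each block by $0,1,2$. Eliminating the missing entry shows that the row vector
\[
r=\big(\alpha_0\beta_0,\ \alpha_1\beta_0-\alpha_0\beta_1,\ -\alpha_1\beta_1,\ \beta_0^2,\ -\beta_1^2,\ \alpha_0^2,\ -\alpha_1^2\big)
\]
annihilates the columns
\begin{align*}
&\col\big(u(0),u(1),u(2),y(0),y(2),0,0\big),\\
&\col\big(y(0),-y(1),y(2),0,0,u(0),u(2)\big)
\end{align*}
of the two types of blocks, respectively. For a generic system, these columns vary independently in two four-dimensional spaces that intersect in a plane. Three generic columns of each type therefore span the six-dimensional kernel of $r$. As $r$ generically determines the coefficients up to scaling, this $7\times6$ matrix is an identifying representation.
\end{example}

\subsection{Main result}
\begin{assumption}\label{ass_loss}
The sets of entries lost at the times $0,\ldots,T-1$ are independent and identically distributed. The whole sample $w(t)$ is lost with probability $\varepsilon$, and at least one of its entries is lost with probability $\bar\varepsilon$.
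\end{assumption}

If each sample travels in one packet, then $\varepsilon=\bar\varepsilon$. If the entries are lost independently with probability $\rho$, then $\varepsilon=\rho^q$.

\begin{theorem}\label{thm_main}
Let Assumption~\ref{ass_loss} hold with $\varepsilon>0$. There is a constant $c>0$, depending only on $q$, such that the following holds for all $n\geq2$ and $T\geq1$ with probability at least $1-1/(nT)$. Every informative representation on $\Omega$ with $a$ rows satisfies
\begin{equation}\label{eq_main}
\ln^2(an)\,\ln(nT)\geq\frac{c\,\varepsilon^2n}{\ln^6n}.
\end{equation}
\end{theorem}

Rearranging \eqref{eq_main} gives the following.

\begin{corollary}\label{cor_main}
Fix $q$, $\varepsilon>0$ and $k\geq1$. There is $c'>0$ such that, for large $n$ and on the event of Theorem~\ref{thm_main}, every informative representation satisfies:
\begin{itemize}
\item[(i)] if $a\leq n^k$, then $T\geq\exp(c'n/\ln^8n)$;
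\item[(ii)] if $T\leq n^k$, then $a\geq\exp(c'\sqrt{n}/\ln^{7/2}n)$;
\item[(iii)] in every case, $\max\{a,T\}\geq\exp(c'n^{1/3}/\ln^2n)$.
\end{itemize}
\end{corollary}

The proof has three steps. First, we bring an arbitrary representation into a form that resembles a Hankel submatrix, with subspaces in place of single rows and columns, and show that it has many columns. Second, we show that its rows must occupy some time window densely, unless $a$ is very large. Third, many columns can fit a dense set of rows only if two windows of the pattern are strongly correlated.

\section{Kernel structure of linear data matrices}\label{sec_kernel}
Throughout this section, $H$ is an informative representation.

\subsection{Counting the columns}
Let $\mathcal{K}(\theta)\subseteq\CC^{1\times a}$ be the set of row vectors that annihilate $\mathcal{S}(\theta)$. It is the left kernel of a matrix that is polynomial in $\theta$. Hence there are finitely many polynomial vectors $r^{(h)}(\theta)\in\mathcal{K}(\theta)$ that span $\mathcal{K}(\theta)$ for generic $\theta$. Let $\mathcal{A}$ be the span of all their values. For every proper subspace $\mathcal{A}'$ of $\mathcal{A}$,
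\begin{equation}\label{eq_spans}
\mathcal{K}(\theta)\not\subseteq\mathcal{A}'\quad\text{for generic }\theta .
\end{equation}

We multiply $H$ from the left by a matrix whose rows form a basis of $\mathcal{A}$. We then delete columns until the remaining ones are linearly independent as functions of $w$. This does not increase $a$, and it changes the generic kernels only by a choice of coordinates. The result is again an informative representation. Since $\mathcal{A}$ annihilates $H_0$, we may thus assume that $\mathcal{A}=\CC^{1\times a}$, that $H_0=0$, and that the $b$ columns are independent. Informativity gives $0\neq\mathcal{K}(\theta)\neq\mathcal{A}$ for generic $\theta$, so $a\geq2$. The property of being a representation will be used only through
\begin{equation}\label{eq_wide}
b\geq a-\dim\mathcal{K}(\theta)\quad\text{for generic }\theta .
\end{equation}

Let $M_l(z)=\sum_{t:(l,t)\in\Omega}H_{l,t}z^t$, and let $\kappa\geq1$ be the rank of $\col(M_1,\ldots,M_q)$ over $\FF$. Choose a factorization
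\[
M_l=L_lV,\qquad L_l\in\FF^{a\times\kappa},\quad V\in\FF^{\kappa\times b}.
\]
Then $\col(L_1,\ldots,L_q)$ has full column rank and $V$ has full row rank. For a Hankel matrix, $\kappa=1$. The \emph{components} of $r\in\mathcal{A}$ are the rational row vectors $r_l=rL_l$. Applying $r\in\mathcal{K}(\theta)$ to the trajectories \eqref{eq_exp} and cancelling $V$ gives
\begin{equation}\label{eq_ann}
\sum_{l=1}^q\xi_l(z)r_l(z)=0,\qquad \xi(z)=\col(\nu,G_\theta(z)\nu),
\end{equation}
for all $\nu\in\CC^m$.

\begin{lemma}\label{lem_interp}
Let $\Theta'$ be a nonempty Zariski-open set of systems, and let $\mathcal{X}\subseteq(\CC\times\CC^q)^n$ be nonempty and Zariski-open. Then there are $\theta\in\Theta'$ and a tuple in $\mathcal{X}$ whose $n$ points all lie on $\theta$.
\end{lemma}
\begin{proof}
The tuples $(\theta,z_1,\nu_1,\ldots,z_n,\nu_n)$ in which no $z_h$ is an eigenvalue of $A$ form an irreducible variety. It suffices to show that the preimages of $\Theta'$ and $\mathcal{X}$ in this variety are nonempty. For $\Theta'$ this is clear. For $\mathcal{X}$, take a tuple with distinct $z_h$ in which the first entry of each $\xi_h$ is nonzero. Let $A$ be diagonal with distinct entries different from the $z_h$. Let the first column of $B$ consist of ones, let its other columns be zero, and let $D=0$. The vectors $(z_hI-A)^{-1}B\nu_h$ form a scaled Cauchy matrix, which is invertible. Hence $C$ can be chosen to match the last $p$ entries of every $\xi_h$.
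\end{proof}

\begin{lemma}\label{lem_columns}
With $\mu=n/(q\ln(an))$, it holds that $b\geq\mu\kappa/2$.
\end{lemma}
\begin{proof}
For an $\FF$-subspace $Z\subseteq\FF^\kappa$, let $\mathcal{A}_Z$ be the complex vector space of restrictions $(r_1|_Z,\ldots,r_q|_Z)$ with $r\in\mathcal{A}$. It is nonzero if $Z\neq0$. After choosing a basis of $Z$, we can evaluate its elements at a point $(z,\xi)$, away from finitely many poles, by forming $\sum_l\xi_lr_l(z)$.

For a subspace $\mathcal{A}'\subseteq\mathcal{A}_Z$, let $\varrho(\mathcal{A}')$ be the dimension over $\FF$ of the span of all components of its elements. For some $l$, the $l$th components alone span a space of dimension at least $\varrho(\mathcal{A}')/q$. Taking for $\xi$ the $l$th unit vector and a generic $z$, we obtain:
\begin{itemize}
\item[($*$)] some evaluation has rank at least $\varrho(\mathcal{A}')/q$ on $\mathcal{A}'$.
\end{itemize}

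We first claim that
\begin{equation}\label{eq_rowslope}
\dim\mathcal{A}_Z\geq\mu\dim_\FF Z\quad\text{for all }Z.
\end{equation}
Choose $Z\neq0$ that minimizes $\mu_0=\dim\mathcal{A}_Z/\dim_\FF Z$. Given $\mathcal{A}'\subseteq\mathcal{A}_Z$, let $Z'\subseteq Z$ be the common kernel of its components. Then $\mathcal{A}'$ lies in the kernel of the surjection $\mathcal{A}_Z\to\mathcal{A}_{Z'}$, so
\[
\dim\mathcal{A}'\leq\mu_0(\dim_\FF Z-\dim_\FF Z')=\mu_0\varrho(\mathcal{A}').
\]
Applying ($*$) $n$ times, we find $n$ evaluations whose common kernel in $\mathcal{A}_Z$ has dimension at most $a\exp(-n/(q\mu_0))$. The same bound then holds for a generic tuple of $n$ points. By Lemma~\ref{lem_interp} and \eqref{eq_spans}, some such tuple lies on a system $\theta$ for which $\mathcal{K}(\theta)$ has a nonzero image in $\mathcal{A}_Z$. By \eqref{eq_ann}, this image is in the common kernel. Thus $a\exp(-n/(q\mu_0))\geq1$, which proves \eqref{eq_rowslope}.

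Now take $Z=\FF^\kappa$ and choose $n$ points successively by ($*$). Let $\mathcal{A}_h\subseteq\mathcal{A}$ be the common kernel of the first $h$ evaluations, and let $F=a-\dim\mathcal{A}_n$. For a generic tuple, the common kernel has codimension at least $F$. Lemma~\ref{lem_interp}, \eqref{eq_ann} and \eqref{eq_wide} therefore give $b\geq F$.

Suppose that $F<\mu\kappa/2$. Let $Z_h$ be the common kernel of the components of $\mathcal{A}_h$. The space $\mathcal{A}_{Z_h}$ is a quotient of $\mathcal{A}/\mathcal{A}_h$, so \eqref{eq_rowslope} gives $\dim_\FF Z_h<\kappa/2$. Hence $\varrho(\mathcal{A}_h)>\kappa/2$ for every $h$. By ($*$), $F\geq n\kappa/(2q)\geq\mu\kappa/2$, which is a contradiction.
\end{proof}

\subsection{Reduction to leading coefficients}
A complete Hankel submatrix is described by row offsets $i$ and column offsets $j$ such that every sum $i+j$ is a measured time. The next lemma recovers a similar description for an arbitrary representation. For subspaces $Y\subseteq\CC^{1\times\kappa}$ and $V'\subseteq\CC^\kappa$, we write $\rank(Y,V')$ for the rank of the pairing $Y\times V'\to\CC$.

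\begin{lemma}\label{lem_graded}
There are $\kappa\geq1$, a number $s\geq n/(2q\ln(an))$, and subspaces $U_i\subseteq\CC^{1\times\kappa}$ and $V_j\subseteq\CC^\kappa$, indexed by $i,j\in\ZZ$, with the following properties. Only finitely many of them are nonzero, $\sum_i\dim U_i\leq qa$, and:
\begin{itemize}
\item[(a)] $U_iV_j=0$ unless $i+j\in\mathcal{T}$;
\item[(b)] $\sum_j\rank(Y,V_j)\geq s\dim Y$ for all $Y\subseteq\CC^{1\times\kappa}$;
\item[(c)] for every $\beta\in\CC^{q\times(n+1)}$ there are $r_{l,i}\in U_i$, not all zero, with
\begin{equation}\label{eq_conv}
\sum_{l=1}^q\sum_{e=0}^n\beta_{l,e}\,r_{l,t-e}=0\quad\text{for all }t\in\ZZ .
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: restriction to a subspace.} The columns of $V$ span a complex vector space $\mathcal{V}_0$ of dimension $b$. Choose a nonzero $\FF$-subspace $Z$ that maximizes $s=\dim(\mathcal{V}_0\cap Z)/\dim_\FF Z$. Lemma~\ref{lem_columns} gives the stated bound on $s$. Let $\mathcal{V}=\mathcal{V}_0\cap Z$, and let $\mathcal{U}$ be the complex span of the rows of all $L_l$, restricted to $Z$. Then $\dim\mathcal{U}\leq qa$. From now on, $\kappa$ denotes $\dim_\FF Z$, and we identify $Z$ with $\FF^\kappa$. Three properties hold.
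\begin{itemize}
\item[(P1)] For $f\in\mathcal{U}$ and $v\in\mathcal{V}$, the product $fv$ is a linear combination of the powers $z^t$ with $t\in\mathcal{T}$.
\item[(P2)] We have $\dim\mathcal{V}=s\kappa$, and any $h$ elements of $\mathcal{V}$ that are independent over $\CC$ have rank at least $h/s$ over $\FF$.
\item[(P3)] For all polynomials $\beta_1,\ldots,\beta_q$ of degree at most $n$, there are $f_l\in\mathcal{U}$, not all zero, with $\sum_l\beta_lf_l=0$.
\end{itemize}
The first two follow from the construction. For (P3), note that \eqref{eq_spans} gives, for generic $\theta$, a nonzero tuple $(f_l)\in\mathcal{U}^q$ that satisfies \eqref{eq_ann} for all $\nu$. After multiplication by $\det(zI-A)$, these are linear equations for $(f_l)$ with coefficients polynomial in $\theta$. So they have a nonzero solution for every $\theta$. If $\deg\beta_1=n$, choose $\theta$ such that the first column of $G_\theta$ is $\col(\beta_{m+1},\ldots,\beta_q)/\beta_1$ and its other columns are zero. The equations then read $f_2=\cdots=f_m=0$ and $\beta_1f_1+\sum_{l>m}\beta_lf_l=0$. This proves (P3) for generic $\beta$, and hence for all $\beta$.

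\emph{Step 2: choice of coordinates.} For a nonzero rational vector $v$, let $\ord v$ be the exponent of the first nonzero term of its Laurent expansion at $z=0$. Let $V_j$ consist of zero and the leading coefficients of the elements of $\mathcal{V}$ of order $j$. Define $U_i$ from $\mathcal{U}$ in the same way. We call a basis \emph{adapted} if its leading terms are linearly independent. Such bases exist, so $\sum_i\dim U_i=\dim\mathcal{U}$. The weight $\wt(\mathcal{V})=\sum_jj\dim V_j$ is the largest possible sum of the orders of a basis, and adapted bases attain it.

For $P\in\mathrm{GL}_\kappa(\FF)$, put
\[
\Phi(P)=\wt(P\mathcal{V})-s\ord\det P .
\]
We show that $\Phi$ is bounded above. Let $Pv_1,\ldots,Pv_{s\kappa}$ be an adapted basis of $P\mathcal{V}$ with orders $o_1\geq o_2\geq\cdots$. Let $i_h$ be the first index $i$ at which $v_1,\ldots,v_i$ have rank $h$ over $\FF$. By (P2), $i_h-1\leq s(h-1)$. Therefore
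\begin{align*}
\wt(P\mathcal{V})&=\int_0^{s\kappa}o_{\lfloor x\rfloor+1}\,dx\leq s\sum_{h=1}^\kappa o_{i_h}\\
&\leq s\ord\det P+s\ord\det[v_{i_1}\ \cdots\ v_{i_\kappa}].
\end{align*}
The last determinant is a nonzero element of a fixed finite-dimensional complex subspace of $\FF$, so its order is bounded.

The values of $\Phi$ are integer multiples of $1/\kappa$. Thus the maximum is attained at some $P$. We replace $\mathcal{V}$ by $P\mathcal{V}$ and $\mathcal{U}$ by $\mathcal{U}P^{-1}$, which preserves (P1)--(P3). The identity matrix is now a maximizer.

\emph{Step 3: the three claims.} The product of the leading coefficients of $f$ and $v$ is the coefficient of $z^{\ord f+\ord v}$ in $fv$. So (a) follows from (P1).

For (b), a constant change of coordinates lets us assume that $Y$ is spanned by the first $k$ coordinate functionals. Let $P=\mathrm{diag}(z^{-1}I_k,I_{\kappa-k})$. Choose an adapted basis of $\mathcal{V}$ whose leading coefficients include, for each $j$, a basis of the subspace of $V_j$ annihilated by $Y$. Multiplication by $P$ keeps the orders of these basis vectors and lowers the orders of the others by one. Hence
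\[
0\geq\Phi(P)-\Phi(I)\geq sk-\sum_j\rank(Y,V_j).
\]

For (c), let $f_1,f_2,\ldots$ be an adapted basis of $\mathcal{U}$ with leading terms $\hat f_hz^{i_h}$, and put $\beta_l(z)=\sum_e\beta_{l,e}z^e$. For $\tau\neq0$, apply (P3) to the polynomials $\beta_l(z/\tau)$ and substitute $\tau z$ for $z$. This gives a unit vector $(\gamma_{l,h})$, depending on $\tau$, with
\[
\sum_{l,h}\gamma_{l,h}\,\beta_l(z)\,\tau^{-i_h}f_h(\tau z)=0 .
\]
Let $\tau\to0$ along a sequence for which the unit vectors converge. The limit is a relation $\sum_{l,h}\gamma_{l,h}\beta_l(z)\hat f_hz^{i_h}=0$. The leading terms are independent, so its coefficients give a nonzero solution of \eqref{eq_conv}.
\end{proof}

The maximization in Step~2 is modeled on Langton's semistable reduction \cite{Langton75}.

\subsection{The rows are dense in some window}
Property (c) says that one fixed family of subspaces contains an annihilator for every choice of $q(n+1)$ coefficients. We now show that a small family can do this only if it is dense in some window. We need two auxiliary lemmas, which are proved in the Appendix. The first provides normalizations of the kind used by Tyler \cite{Tyler87}, Barthe \cite{Barthe98} and Forster \cite{Forster02}.

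\begin{lemma}\label{lem_scale}
The following statements hold.
\begin{itemize}
\item[(i)] Let $M\succeq0$ be a random $k\times k$ matrix such that $e^*Me>0$ almost surely, for each $e\neq0$. Then there is an invertible $P$ such that $M'=PMP^*$ satisfies $\EE[M'/\tr M']=I/k$.
\item[(ii)] Let $J_j\succeq0$ be finitely many Hermitian forms on a space $Y$, and let $s>0$. Suppose that $\sum_j\rank(J_j|_{Y'})\geq s\dim Y'$ for all subspaces $Y'\subseteq Y$. Then, in suitable coordinates on $Y$, there are matrices $F_j$ with $\ker F_j=\ker J_j$, $0\preceq F_j\preceq(2/s)I$ and $\sum_jF_j=I$.
\end{itemize}
\end{lemma}

The second lemma is a lower bound for random Toeplitz operators. Put
\[
n_i=n+1-|i|\quad(|i|\leq n),\qquad \bar h=\sum_{|i|\leq n}\frac1{n_i}\lesssim\ln n .
\]
Here $n_i$ is the number of $t\in\ZZ_{[0,n]}$ with $t-i\in\ZZ_{[0,n]}$.

\begin{lemma}\label{lem_toeplitz}
For $l\in\ZZ_{[1,q]}$ and $|i|\leq n$, let $\phi_{l,i}\succeq0$ be $k\times k$ matrices with $\sum_{l,i}\phi_{l,i}^2=I$. For $x=(x_{l,i})$ with $x_{l,i}\in\CC^k$, define
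\[
(X(\beta)x)_t=\sum_{l=1}^q\sum_{e=0}^n\beta_{l,e}\,\phi_{l,t-e}\,x_{l,t-e},\qquad t\in\ZZ_{[0,n]},
\]
and let $\Lambda$ be block diagonal with blocks $n_i\phi_{l,i}^2$. There is a number $\omega\lesssim\ln(nk)\ln^2n$ such that, for real standard Gaussian $\beta$,
\[
X(\beta)^*X(\beta)\succeq\tfrac12(\Lambda-\omega I)
\]
holds with probability at least $3/4$.
\end{lemma}

\begin{lemma}\label{lem_dense}
Let the subspaces $U_i$ be as in Lemma~\ref{lem_graded}. There are subspaces $U_i'\subseteq U_i$ and a set $W$ of $2n+1$ consecutive integers such that $Y=\sum_{i\in W}U_i'$ is nonzero and
\begin{equation}\label{eq_dense}
\frac{(2n+1)\dim Y}{\ln(an)\ln^3n}\lesssim\sum_{i\in W}\dim U_i' .
\end{equation}
\end{lemma}
\begin{proof}
By (c), equation \eqref{eq_conv} has a solution $r_{l,i}(\beta)\in U_i$ that is polynomial in $\beta$ and not identically zero. Let $U_i'$ be the span of the vectors $r_{l,i}(\beta)$ over all $l$ and all real $\beta$. For $t_0\in\ZZ$, let $k(t_0)$ be the dimension of $\sum_{|i|\leq n}U'_{t_0+i}$. We claim that
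\begin{equation}\label{eq_local}
k(t_0)\lesssim\ln(an)\ln^2n\sum_{|i|\leq n}\frac{\dim U'_{t_0+i}}{n_i}.
\end{equation}

By shifting the indices, we may assume that $t_0=0$, and we may assume that $k=k(0)\geq1$. Identify $\sum_{|i|\leq n}U_i'$ with the column space $\CC^k$. Let $\beta$ be real standard Gaussian, and put
\[
M(\beta)=\sum_{l}\sum_{|i|\leq n}n_i\,r_{l,i}(\beta)r_{l,i}(\beta)^* .
\]
For $e\neq0$, the function $e^*M(\beta)e$ is a nonzero polynomial, so it is positive almost surely. Apply the change of coordinates from Lemma~\ref{lem_scale}(i), and then multiply the solution by the scalar $\sqrt{k/\tr M(\beta)}$. It still solves \eqref{eq_conv}, and now
\[
\tr M(\beta)=k\ \text{ almost surely},\qquad \EE M(\beta)=I .
\]

Let $\phi_{l,i}=(n_i\EE\,r_{l,i}r_{l,i}^*)^{1/2}$, so that $\sum_{l,i}\phi_{l,i}^2=I$. Almost surely $r_{l,i}=\phi_{l,i}x_{l,i}$, where $x_{l,i}=\phi_{l,i}^\dagger r_{l,i}$ and $\dagger$ denotes the pseudoinverse. In the notation of Lemma~\ref{lem_toeplitz}, the random vector $x$ satisfies
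\begin{gather*}
X(\beta)x=0,\qquad x^*\Lambda x=k,\\
\EE\|x\|^2=\sum_{l,i}\frac{\rank\phi_{l,i}}{n_i}\leq q\sum_{|i|\leq n}\frac{\dim U_i'}{n_i}.
\end{gather*}
By Markov's inequality, $\|x\|^2\leq2\EE\|x\|^2$ with probability at least $1/2$. This event intersects the event of Lemma~\ref{lem_toeplitz}. On the intersection, $k\leq\omega\|x\|^2\leq2\omega\EE\|x\|^2$. Since $k\leq qa$, this proves \eqref{eq_local}.

Let $d=\sum_i\dim U_i'>0$. Summing \eqref{eq_local} over $t_0$ gives
\[
\sum_{t_0}k(t_0)\lesssim\ln(an)\ln^2n\;\bar h\,d .
\]
On the other hand, $\sum_{t_0}\sum_{|i|\leq n}\dim U'_{t_0+i}=(2n+1)d$. Hence some window with $k(t_0)\geq1$ satisfies \eqref{eq_dense}.
\end{proof}

\section{Randomly missing samples}\label{sec_random}
So far the pattern has been arbitrary. We now impose a deterministic condition on it.

\begin{definition}\label{def_incoh}
Let $\eta\geq1$ and $\delta\geq0$. The pattern $\Omega$ is \emph{$(\eta,\delta)$-incoherent} if there is a function $\chi:\ZZ\to[-\eta,\eta]$ with $\chi=1$ on $\mathcal{T}$ such that
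\[
\sum_{|i|\leq n}\chi(j+i)\chi(j'+i)\leq(2n+1)\delta
\]
for all distinct $j,j'\in\ZZ_{[-n,T+n-1]}$.
\end{definition}

\begin{theorem}\label{thm_det}
If $\Omega$ is $(\eta,\delta)$-incoherent, then every informative representation on $\Omega$ with $a$ rows satisfies
\begin{equation}\label{eq_det}
1\lesssim\ln(an)\ln^3n\left(\delta+\frac{\eta^2\ln(an)}{n}\right).
\end{equation}
\end{theorem}
\begin{proof}
The reductions of Section~\ref{sec_kernel} do not increase $a$, so it suffices to treat the reduced representation. Take $U_i'$, $W$ and $Y$ from Lemma~\ref{lem_dense}. Let $k=\dim Y$, and let $t_0$ be the center of $W$. For each $j$, choose a semidefinite form $J_j$ on $Y$ whose kernel consists of the elements that annihilate $V_j$. By Lemma~\ref{lem_graded}(b), the hypothesis of Lemma~\ref{lem_scale}(ii) holds. Let $F_j$ be the resulting matrices. If $F_j\neq0$, then $U_i'V_j\neq0$ for some $i\in W$. In that case Lemma~\ref{lem_graded}(a) gives $t_0+j\in\ZZ_{[-n,T+n-1]}$.

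For $i\in W$, define the Hermitian matrix
\[
\Xi_i=\sum_j\chi(i+j)F_j .
\]
If $r\in U_i'$, then $F_jr=0$ unless $i+j\in\mathcal{T}$, and then $\chi(i+j)=1$. Hence $\Xi_ir=\sum_jF_jr=r$, which shows that $\dim U_i'\leq\tr\Xi_i^2$.

The numbers $\tr(F_jF_{j'})$ are nonnegative and add up to $k$. Moreover, $\sum_j\tr F_j^2\leq2k/s$. Therefore
\begin{align*}
\sum_{i\in W}\dim U_i'&\leq\sum_{j,j'}\tr(F_jF_{j'})\sum_{i\in W}\chi(i+j)\chi(i+j')\\
&\leq(2n+1)\,k\left(\frac{2\eta^2}{s}+\delta\right).
\end{align*}
Combining this with \eqref{eq_dense} and $s\geq n/(2q\ln(an))$ gives \eqref{eq_det}.
\end{proof}

The last computation is a matrix version of the argument behind Johnson's bound for codes \cite{Johnson62}.

\begin{proof}[Proof of Theorem~\ref{thm_main}]
For $t\in\ZZ_{[0,T-1]}$, let $\chi(t)=1$ if $t\in\mathcal{T}$ and $\chi(t)=1-1/\varepsilon$ otherwise. Extend $\chi$ to $\ZZ$ by independent copies. Then
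\[
\EE\chi(t)=0,\qquad|\chi(t)|\leq1/\varepsilon,\qquad\EE\chi(t)^2\leq1/\varepsilon .
\]
For $d\geq1$, the products $\chi(t)\chi(t+d)$ have mean zero, and both their absolute values and their variances are at most $\varepsilon^{-2}$. They split into two independent families, according to the parity of $\lfloor t/d\rfloor$, in the sense that the members of each family are mutually independent.

Put $\zeta=\ln(nT)/(\varepsilon^2n)$. Apply Bernstein's inequality to each family, and take a union bound over the at most $(3nT)^2$ pairs $(j,j')$. With probability at least $1-1/(nT)$, the pattern is then $(1/\varepsilon,\delta)$-incoherent with $\delta\lesssim\sqrt\zeta+\zeta$.

If $\zeta\geq1$, then \eqref{eq_main} holds for a small enough $c$. Otherwise $\delta\lesssim\sqrt\zeta$, and Theorem~\ref{thm_det} gives
\[
1\lesssim\ln(an)\ln^3n\,\sqrt\zeta\quad\text{or}\quad\varepsilon^2n\lesssim\ln^2(an)\ln^3n .
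\]
Each of these inequalities implies \eqref{eq_main}.
\end{proof}

\begin{remark}
Incoherence is inherited by subsets of $\Omega$. Further losses, even adversarial ones, therefore do not affect the bound. Periodic patterns of short period are not incoherent in any useful sense, because their windows repeat. The constructions in \cite{Alsalti23,Markovsky24} exploit this repetition.
\end{remark}

\section{Large representations exist}\label{sec_exist}
We now show that Theorem~\ref{thm_main} is a statement about size, and not about the information contained in the data.

Almost every system is similar to exactly one system in which $A$ is a companion matrix and the first column of $B$ is the last unit vector. This canonical form has $N=nq+mp$ free parameters, which we collect in $\vartheta$. Distinct minimal systems in this form have distinct transfer functions.

\begin{definition}\label{def_ident}
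The pattern $\Omega$ \emph{generically determines the system} if there is a nonempty Zariski-open set $\Theta_1\subseteq\CC^N$ with the following property. For generic complex $(\vartheta,x(0),u)$, no system in $\Theta_1$ other than $\vartheta$ has a trajectory with the same received entries.
\end{definition}

\begin{lemma}\label{lem_ident}
Let $E$ be the set of times at which at least one entry is lost. If
\[
T-n-(m+1)|E|\geq(m+1)(n+1),
\]
then $\Omega$ generically determines the system.
\end{lemma}
\begin{proof}
Let $\Theta_1$ be the set of minimal systems, and fix $\vartheta\in\Theta_1$. Suppose that $\vartheta'\in\Theta_1\setminus\{\vartheta\}$ explains the same data. The transfer functions $G$ and $G'$ differ in some row $k$. The polynomial row
\[
R(z)=\det(zI-A')\,[-G'_k(z)\ \ 1]
\]
has degree $n$ and annihilates the signals $\col(u,y_k)$ of $\vartheta'$. It also satisfies $R\col(I,G_k)\neq0$.

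Let $\sigma$ denote the forward shift. The linear map $(x(0),u)\mapsto R(\sigma)\col(u,y_k)\in\CC^{T-n}$, formed with the system $\vartheta$, is surjective. Indeed, by \eqref{eq_exp} its image contains $(1,z,\ldots,z^{T-n-1})$ for all but finitely many $z$.

The two trajectories differ only at times in $E$. So the value of this map lies in a subspace of dimension at most $(m+1)|E|$ that depends only on $R$ and $E$. For fixed $k$ and $R$, this confines $(x(0),u)$ to a subspace of codimension at least $(m+1)(n+1)$. The rows $R$ depend on only $(m+1)(n+1)-1$ parameters. The union of these subspaces thus lies in a proper subvariety. This holds for every $\vartheta\in\Theta_1$, and the set of exceptional triples is constructible, which proves the claim.
\end{proof}

The next proof uses a Koszul complex and a vanishing theorem, as in the effective Nullstellensatz of Ein and Lazarsfeld \cite{Ein99}. We use the Kawamata--Viehweg theorem \cite[Thm.~4.3.1]{Lazarsfeld04}: if $\mathcal{L}$ is a big and nef line bundle on a smooth complex projective variety $X$ with canonical bundle $K_X$, then $H^i(X,K_X\otimes\mathcal{L})=0$ for all $i\geq1$.

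\begin{theorem}\label{thm_exist}
If $\Omega$ generically determines the system, then there is an identifying representation on $\Omega$ that is linear in the data and has at most $(5qT^2)^N$ rows.
\end{theorem}
\begin{proof}
Let $\mathcal{W}_\vartheta\subseteq\CC^\Omega$ be the space of received data of $\vartheta$. It is the image of a matrix whose entries are polynomials in $\vartheta$ of degree at most $T$. Let $k\leq qT$ be its generic dimension. The Pl\"ucker vector $\pi(\vartheta)\in\Lambda^k\CC^\Omega$ defines a rational map on $\mathbb{P}^N$, given by forms without common factor of some degree $d\leq qT^2$.

Resolve the indeterminacy of this map. We obtain a smooth projective variety $X$ and a birational morphism $X\to\mathbb{P}^N$ that is an isomorphism over the complement of a set of codimension at least two. On $X$, the spaces $\mathcal{W}_\vartheta$ extend to a subbundle $\mathcal{W}$ of the trivial bundle with fiber $\CC^\Omega$. The coordinates of $\pi$ generate the line bundle $\mathcal{L}=\det\mathcal{W}^*$. By hypothesis, $\vartheta\mapsto\mathcal{W}_\vartheta$ is generically injective. Hence $\mathcal{L}$ is nef and big.

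The projection from the total space of $\mathcal{W}$ to $\CC^\Omega$ is also generically injective, and so it is birational onto its image. Its fiber over $w$ is the zero scheme of $w\wedge\pi$. For generic $\vartheta$ and generic $w\in\mathcal{W}_\vartheta$, this scheme is therefore the single reduced point $\vartheta$.

Put $\mathcal{G}_j=K_X\otimes\mathcal{L}^j$ and $\mathcal{E}=(\Lambda^{k+1}\CC^\Omega)^*$. Define
\begin{align*}
H(w):\ \mathcal{E}\otimes H^0(\mathcal{G}_{N+1})&\to H^0(\mathcal{G}_{N+2}),\\
f\otimes g&\mapsto f(w\wedge\pi)\,g .
\end{align*}
In fixed bases, this is a matrix that is linear in the received data. For $w\in\mathcal{W}_\vartheta$, its image consists of sections that vanish at $\vartheta$.

We show that all such sections occur for generic $(\vartheta,w)$. The Koszul complex of $w\wedge\pi$ has terms $\mathcal{C}_i=\Lambda^{i+1}\mathcal{E}\otimes\mathcal{G}_{N+1-i}$ for $i\geq0$. The term $\mathcal{C}_0$ maps onto the sheaf of sections of $\mathcal{G}_{N+2}$ that vanish at $\vartheta$, and the complex is exact away from $\vartheta$. Let $\mathcal{Z}_i$ be the kernel of the map leaving $\mathcal{C}_i$. The homology sheaves are supported at a point and have no higher cohomology. Hence $H^{i+1}(\mathcal{Z}_i)=0$ whenever $H^{i+1}(\mathcal{C}_{i+1})=0$ and $H^{i+2}(\mathcal{Z}_{i+1})=0$. By the vanishing theorem, $H^i(\mathcal{C}_i)=0$ for $1\leq i\leq N$, and all cohomology vanishes in degrees above $N$. Descending induction gives $H^1(\mathcal{Z}_0)=0$, as required. Thus $H$ is a representation, and $\mathcal{S}(\vartheta)$ is the space of sections of $\mathcal{G}_{N+2}$ that vanish at $\vartheta$.

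By the vanishing theorem, $\dim H^0(\mathcal{G}_j)$ equals the Euler characteristic of $\mathcal{G}_j$ for $j\geq1$. This is a polynomial in $j$ of degree $N$, so it is nonzero for some $j\in\ZZ_{[1,N+1]}$. Multiplying by sections of $\mathcal{L}$, we obtain a nonzero $g_0\in H^0(\mathcal{G}_{N+1})$. Suppose that $g_0(\vartheta)\neq0$. A linear form $f$ on $\Lambda^k\CC^\Omega$ then vanishes at $\pi(\vartheta)$ if and only if $f(\pi)g_0\in\mathcal{S}(\vartheta)$. So $\mathcal{S}(\vartheta)$ generically determines $\mathcal{W}_\vartheta$, and hence $\vartheta$.

Finally, sections of $\mathcal{G}_{N+2}$ extend across the set of codimension two to forms of degree $(N+2)d-N-1$ on $\mathbb{P}^N$. Since $N\geq3$,
\[
a\leq\binom{(N+2)d-1}{N}\leq\Big(\frac{\mathrm{e}(N+2)d}{N}\Big)^N\leq(5qT^2)^N .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor_upper}
Let Assumption~\ref{ass_loss} hold, and fix $m$, $p$ and $\bar\varepsilon$. In each of the following cases, an identifying representation with $a$ rows exists with probability tending to one as $n\to\infty$:
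\begin{itemize}
\item[(i)] $\bar\varepsilon<1$, with $a=q(n+1)$ and a suitable $T=\exp(O(n))$;
\item[(ii)] $\bar\varepsilon<1/(m+1)$, with $a=\exp(O(n\ln n))$ and a suitable $T=O(n)$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), put $L=(m+1)(2n+1)$ and $T=\lceil2nL(1-\bar\varepsilon)^{-L}\rceil$. With probability at least $1-\mathrm{e}^{-n}$, one of the $\lfloor T/L\rfloor$ disjoint blocks of length $L$ is complete. On this block, a generic input is persistently exciting of order $2n+1$. By the fundamental lemma, the Hankel matrix of depth $n+1$ has image $\mathscr{B}_\theta|_{n+1}$, which determines $G_\theta$.

For (ii), choose $\varepsilon'$ strictly between $\bar\varepsilon$ and $1/(m+1)$, and let $T$ be the smallest integer with
\[
(1-(m+1)\varepsilon')T\geq n+(m+1)(n+1).
\]
By Hoeffding's inequality, $|E|\leq\varepsilon'T$ with probability tending to one. Now apply Lemma~\ref{lem_ident} and Theorem~\ref{thm_exist}.
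\end{proof}

\section{Discussion and Conclusions}\label{sec_conclusion}
We studied exact representations of generic LTI systems by affine data matrices. For fixed $m,p\geq1$ and independent loss of entire samples at a fixed positive rate, no informative representation has both polynomially many rows and a record of polynomial length. Corollaries~\ref{cor_main}(i) and~\ref{cor_upper}(i) determine the record length needed with polynomially many rows (at least $q(n+1)$) as $\exp(n^{1+o(1)})$, provided that complete samples have positive probability. On this scale, the Hankel submatrices of \cite{Markovsky13,Alsalti23} are optimal. At low loss rates, a record of linear length already determines the system. A method that is efficient in both data and computation at high orders must therefore process the data nonlinearly or accept an approximate representation.

Several questions remain. For records of polynomial length and low loss rates, the required number of rows lies between $\exp(n^{1/2-o(1)})$ and $\exp(n^{1+o(1)})$. The square root comes from the pair correlations in Theorem~\ref{thm_det}, and we do not know whether it can be removed. Our lower bound needs times at which inputs and outputs are lost together. It does not cover autonomous systems, or records in which all inputs are known and only outputs are lost. Finally, it would be of interest to extend the bound to data matrices whose entries are polynomials of bounded degree in the data.

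\appendix
\subsection{Proof of Lemma~\ref{lem_scale}}
(i) Put $\hat M=M/\tr M$. On the unit sphere, the functions $e\mapsto\Pr(e^*\hat Me\leq\tau)$ are upper semicontinuous and decrease to zero as $\tau\downarrow0$. By compactness, there is $\tau\in(0,1)$ for which all these probabilities are at most $1/(2k)$.

Consider $\psi(Q)=\EE\ln\tr(Q\hat M)$ for $Q\succ0$ with $\det Q=1$. Let $\lambda\geq1$ be the largest eigenvalue of $Q$. We always have $\tr(Q\hat M)\geq\lambda^{1-k}$. With probability at least $1-1/(2k)$, we also have $\tr(Q\hat M)\geq\tau\lambda$. Hence $\psi(Q)\geq\ln\tau+\frac12\ln\lambda$, and $\psi$ has a minimizer $Q$.

Put $P=Q^{1/2}$. Differentiating along $P\exp(tS)P$ for traceless Hermitian $S$ shows that $\EE[M'/\tr M']$ is a multiple of the identity. Its trace is one.

(ii) Fix coordinates on $Y$, let $k=\dim Y$, and consider
\[
\psi(Q)=\sum_j\ln\det(I+Q^{1/2}J_jQ^{1/2})-\frac s2\ln\det Q
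\]
for $Q\succ0$. Take a minimizing sequence. Let $\lambda_1\geq\cdots\geq\lambda_k$ be the eigenvalues of its terms, and pass to a subsequence along which the orthonormal eigenvectors converge to $e_1,\ldots,e_k$.

Let $I_j$ be the set of indices $h$ at which the rank of $J_j$ on $\mathrm{span}\{e_1,\ldots,e_h\}$ increases. In the limit basis, the principal minors of $J_j$ indexed by subsets of $I_j$ are positive. They are therefore bounded away from zero along a tail of the sequence. Expand each determinant in principal minors, and keep only the term indexed by $\{h\in I_j:\lambda_h>1\}$. With $\ln^+=\max\{\ln,0\}$, this gives
\[
\ln\det(I+Q^{1/2}J_jQ^{1/2})\geq\sum_{h\in I_j}\ln^+\lambda_h-O(1).
\]
By hypothesis, $\sum_j|I_j\cap\ZZ_{[1,h]}|\geq sh$ for every $h$. Summation by parts now yields
\[
\psi(Q)\geq s\sum_h\ln^+\lambda_h-\frac s2\sum_h\ln\lambda_h-O(1),
\]
and the right-hand side equals $\frac s2\sum_h|\ln\lambda_h|-O(1)$. So the sequence stays in a compact set of positive definite matrices, and a minimizer $Q$ exists.

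Change coordinates so that $J_j$ becomes $Q^{1/2}J_jQ^{1/2}$. The minimizer is then the identity, and stationarity reads $\sum_jJ_j(I+J_j)^{-1}=(s/2)I$. The matrices $F_j=(2/s)J_j(I+J_j)^{-1}$ have the required properties.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem_toeplitz}}
Write $X(\beta)=\sum_{l,e}\beta_{l,e}X_{l,e}$, where $(X_{l,e}x)_t=\phi_{l,t-e}x_{l,t-e}$. Each block of $x$ enters at most one block of $X_{l,e}x$. Hence $X_{l,e}^*X_{l,e}$ and $X_{l,e}X_{l,e}^*$ are block diagonal, and
\begin{equation}\label{eq_sums}
\sum_{l,e}X_{l,e}^*X_{l,e}=\Lambda,\qquad\sum_{l,e}X_{l,e}X_{l,e}^*\preceq I .
\end{equation}
For $\omega>0$, put
\[
R=(\Lambda+\omega I)^{-1/2},\qquad\Delta(\beta)=R\big(X(\beta)^*X(\beta)-\Lambda\big)R .
\]
The desired inequality holds whenever $\|\Delta(\beta)\|\leq1/2$. By Markov's inequality, it suffices to show that $\bar\Delta=\EE\|\Delta(\beta)\|\leq1/8$.

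\emph{Decoupling.} Let $\beta'$ be an independent copy of $\beta$. Then $g=(\beta+\beta')/\sqrt2$ and $g'=(\beta-\beta')/\sqrt2$ are independent standard Gaussian vectors, and
\begin{multline*}
X(\beta)^*X(\beta)-X(\beta')^*X(\beta')\\
=X(g)^*X(g')+X(g')^*X(g).
\end{multline*}
Since $\EE X(\beta')^*X(\beta')=\Lambda$, Jensen's inequality gives
\begin{equation}\label{eq_decouple}
\bar\Delta\leq2\,\EE\Big\|\sum_{l,e}g'_{l,e}\Psi_{l,e}\Big\|,\qquad\Psi_{l,e}=RX(g)^*X_{l,e}R .
\end{equation}
We condition on $g$ and estimate the two variances in \eqref{eq_gauss}.

\emph{First variance.} By \eqref{eq_sums}, $R^2\preceq I/\omega$ and $R\Lambda R\preceq I$,
\begin{equation}\label{eq_var1}
\sum_{l,e}\Psi_{l,e}\Psi_{l,e}^*\preceq\frac{RX(g)^*X(g)R}{\omega}\preceq\frac{1+\|\Delta(g)\|}{\omega}\,I .
\end{equation}

\emph{Second variance.} Fix $x$ and put $v_{l,j}=\phi_{l,j}(Rx)_{l,j}$. Then
\[
\sum_{l,j}n_j\|v_{l,j}\|^2=x^*R\Lambda Rx\leq\|x\|^2 .
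\]
Set $g_{l,e}=0$ for $e\notin\ZZ_{[0,n]}$. The block $(l',i)$ of $X(g)^*X_{l,e}Rx$ is
\begin{equation}\label{eq_block}
\sum_{t=0}^ng_{l',t-i}\,\phi_{l',i}\,v_{l,t-e}.
\end{equation}
For $t\in\ZZ_{[0,n]}$, let $E_t$ be the scalar matrix with rows $e\in\ZZ_{[0,n]}$ and columns $j\in\ZZ_{[-n,n]}$ whose entry is $n_j^{-1/2}$ if $e+j=t$ and zero otherwise. Define
\[
\Gamma_{l',i}=\sum_{t=0}^ng_{l',t-i}E_t,\qquad\gamma=\max_{l',i}\|\Gamma_{l',i}\| .
\]
The vector \eqref{eq_block} equals $\sum_j(\Gamma_{l',i})_{e,j}\sqrt{n_j}\,\phi_{l',i}v_{l,j}$. The sum over $e$ of its squared norms is thus at most $\gamma^2\sum_jn_j\|\phi_{l',i}v_{l,j}\|^2$. We sum over $l'$, $i$ and $l$, and use $\sum_{l',i}\phi_{l',i}^2=I$ and $R^2\preceq I/\omega$. This gives
\begin{equation}\label{eq_var2}
\sum_{l,e}\|\Psi_{l,e}x\|^2\leq\frac{\gamma^2}{\omega}\|x\|^2 .
\end{equation}

To bound $\gamma$, note that $\sum_tE_t^\top E_t=I$ and $\sum_tE_tE_t^\top\preceq\bar hI$. The block diagonal matrix with blocks $\Gamma_{l',i}$ is therefore a Gaussian series in $g$ whose variance parameter is at most $\bar h$. By \eqref{eq_gauss},
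\[
\EE\gamma\leq\sqrt{2\bar h\ln\big(q(2n+1)(3n+2)\big)}\lesssim\ln n .
\]

\emph{Conclusion.} The matrices $\Psi_{l,e}$ are square of size $q(2n+1)k$. Inserting \eqref{eq_var1} and \eqref{eq_var2} into \eqref{eq_gauss} and \eqref{eq_decouple}, and averaging over $g$, we obtain
\[
\bar\Delta\leq2\sqrt{\frac{2\ln\big(2q(2n+1)k\big)}{\omega}}\;\big(1+\bar\Delta+\EE\gamma\big).
\]
The number $\bar\Delta$ is finite. Taking $\omega=c_1\ln(nk)\ln^2n$, with a sufficiently large constant $c_1$ that depends only on $q$, gives $\bar\Delta\leq1/8$.\hfill$\square$

\end{document}
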